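\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\lev}{\xi^{\mathrm{lev}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}

\begin{document}
\title{Sharp row-norm sampling bounds for the randomised finite element method on three-dimensional Dirichlet problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We study the randomised finite element method of Wu, Kamilis and Polydorides, which projects the equations onto the $\rho$ lowest eigenvectors of the discrete Laplacian and samples rows in proportion to their squared norms. Known guarantees for this sampling rule deteriorate with the condition number of the projected matrix. We determine its worst-case cost for Dirichlet problems on quasi-uniform tetrahedral meshes with a parameter of bounded contrast. On every polyhedral domain, the rows whose leverage probability exceeds $K$ times their sampling probability have total leverage probability at most $Ce^{-\sqrt K/C}$. For a small fixed failure probability and $1/\rho\le\epsilon\le\epsilon_0$, we prove that $O(\rho\log^2\rho/\epsilon^2)$ samples recover the projected solution to relative energy error $\epsilon$. The constants do not depend on the domain, the mesh size or the condition number. Both bounds are attained, up to their constants and for infinitely many $\rho$, on domains whose thin channels act as low-pass filters. In contrast, a Neumann problem on a cube with $n$ unknowns and one pinned node needs at least order $\rho^{2/3}n^{1/3}$ samples.

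\section{Introduction}
We ask how many rows must be sampled when a projected finite element system is assembled at random. The question matters when one elliptic model has to be solved quickly for many parameter fields. For this purpose Wu, Kamilis and Polydorides \cite{WKP} project the stiffness matrix onto $\rho$ low eigenvectors of the discrete Laplacian, write the result as $G=X^TX$, and estimate it from $c$ rows of $X$ drawn according to their squared norms. Unlike the statistical leverage scores, these probabilities are updated by a simple rescaling when the parameter changes. The main thesis of \cite{WKP} is that the projection makes them a good substitute for the leverage scores. It is supported there by experiments and by bounds in terms of the dispersion of the singular values of $X$.

Sampling by squared norms goes back to Frieze, Kannan and Vempala \cite{FKV} and Drineas, Kannan and Mahoney \cite{DKM}. Its spectral norm error was analysed by Rudelson and Vershynin \cite{RV}, and later refinements are given and surveyed by Holodnak and Ipsen \cite{HI}. Solving a linear system calls for a relative approximation of $G$, and here the matrix Chernoff inequality \cite{Tropp} asks for order $(\tr G/\lambda_{\min}(G))\log\rho$ samples. A diagonal $X$ shows that this ratio cannot be avoided in general. On a cube the budget is $\rho^{5/3}\log\rho$, while the Frobenius norm argument of \cite{WKP} is quadratic in the ratio and leads to $\rho^{10/3}$. Exact leverage scores need only $O(\rho\log\rho+\rho/\epsilon^2)$ samples for a relative energy error $\epsilon$. Subsequent work by Lung et al.\ \cite{LWKP} and Polydorides et al.\ \cite{P26} accordingly replaces the row norms by the leverage scores of a reference matrix. To our knowledge the cost of the original rule has remained undetermined.

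We determine it for three-dimensional Dirichlet problems with a quasi-uniform mesh and bounded contrast. The ratio of the two sampling distributions has a tail $e^{-\sqrt K/C}$ on every domain (Theorem \ref{thm:tail}), and the relative sketching error in energy is $O(\log c\,\sqrt{\rho/c})$ with constant probability once $c\ge C\rho\log^2c$ (Theorem \ref{thm:upper}). We then construct meshes on which the tail is $e^{-C\sqrt K}$ and the error is at least of order $\min\{1,\log\rho\,\sqrt{\rho/c}\}$ (Theorem \ref{thm:lower}). The condition number can therefore be replaced by $\log^2\rho$, and by nothing smaller that holds for all domains. All results concern the sketching error; the error of the projection itself is not addressed.

The upper bounds use the locality of polynomials in a sparse matrix, as in Demko, Moss and Smith \cite{DMS}, together with one step of Moser's iteration \cite{Moser}. Polynomial filters also appear in the sampling of band-limited graph signals \cite{Puy}, where they serve to estimate leverage scores. The construction borrows two classical devices: transmission zeros from electrical filter design, and eigenvectors trapped by destructive interference.

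Section 2 fixes the setting. Section 3 compares the two distributions and Section 4 bounds the error. Section 5 gives the lower bounds, first for the Dirichlet and then for the Neumann problem. Four supporting proofs are placed in the appendix.

\section{Finite element preliminaries}
Consider $-\nabla\cdot p\nabla u=f$ with $u=0$ on the boundary of a bounded polyhedral domain $\Omega\subset\mathbb R^3$. We use linear elements on a conforming mesh with $k$ tetrahedra and $n$ interior nodes. The mesh is \emph{$\eta$-regular} if every element contains a ball of radius $\eta$ times the largest element diameter. Nothing is assumed about the shape of $\Omega$.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_q$ for the $\ell^q$ norm, and $\|v\|_M^2=v^TMv$. Multiplication by the indicator of a set $B$ is $1_B$, and $3Q$ is the concentric triple of a cube $Q$. Eigenvalues are listed in increasing order. The constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\eta$ and on the number $\Lambda$ defined below. In Section 5 they are absolute.

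The Fej\'er polynomial $F_m$ is defined by $F_m(\sin^2\vartheta)=\sin^2(m\vartheta)/(m^2\sin^2\vartheta)$. Its $m-1$ roots are $\sin^2(\pi i/m)$, $1\le i<m$, with product $m^24^{1-m}$. On $[0,1]$,
\begin{equation}\label{fejer}
\max\{0,1-2m^2x\}\le F_m(x)\le\min\{1,(m^2x)^{-1}\}.
\end{equation}
The lower bound holds because $F_m$ is an average of the functions $\cos2j\vartheta$ with $|j|<m$.

\subsection{The stiffness matrix}
Let $D\in\mathbb R^{3k\times n}$ map nodal values $v$ to the three partial derivatives of their interpolant $v_h$ on each element. The finite element system is $D^TZDu=b$, where the entry $z_\ell$ of the diagonal matrix $Z$ is the integral of $p$ over the element of row $\ell$. Rescaling $D$ or $Z$ changes neither sampling probabilities nor relative errors. We therefore take the largest element diameter to be one and assume
\[
1\le z_\ell\le\Lambda .
\]
The number $\Lambda$ is controlled by $\eta$ and $p_{\max}/p_{\min}$.

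The discrete Laplacian $\Delta=D^TD$ has $\|\Delta\|\lesssim1$ and couples only nodes at distance at most one. A cube of side $R\ge1$ contains $O(R^3)$ nodes. Equivalence of norms on each element and the Sobolev inequality for $H^1_0(\Omega)$, whose constant is independent of $\Omega$, give
\begin{equation}\label{sob}
\|v\|_6\lesssim\|Dv\|.
\end{equation}

\subsection{Projection and sketching}
Let $(\lambda_j,\psi_j)$ be orthonormal eigenpairs of $\Delta$. For $1\le\rho\le n$ put
\[
\lambda=\lambda_\rho,\quad\Psi=(\psi_1,\dots,\psi_\rho),\quad\Pi=\Psi\Psi^T,\quad X=Z^{1/2}D\Psi,\quad G=X^TX.
\]
Let $x_\ell\in\mathbb R^\rho$ be the rows of $D\Psi$, with zero rows discarded. The row-norm and leverage distributions of $X$ are\footnote{The pseudo-code in \cite{WKP} shows unsquared norms. We use the squared norms derived in its Proposition 3.3 and assumed in its analysis.}
\[
\xi_\ell=\frac{z_\ell\|x_\ell\|^2}{\tr G},\qquad\lev_\ell=\frac{z_\ell\,x_\ell^TG^{-1}x_\ell}{\rho}.
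\]
Draw $\ell_1,\dots,\ell_c$ independently from $\xi$. For any family of vectors $a=(a_\ell)$ write
\[
M[a]=\sum_\ell z_\ell a_\ell a_\ell^T,\qquad\hat M[a]=\frac1c\sum_{t=1}^c\frac{z_{\ell_t}}{\xi_{\ell_t}}a_{\ell_t}a_{\ell_t}^T.
\]
Then $G=M[x]$ and its sketch is $\hat G=\hat M[x]$. The projected and sketched solutions are $r=G^{-1}\Psi^Tb$ and $\hat r=\hat G^{-1}\Psi^Tb$. We regard the error as infinite if $\hat G$ is singular.

It is convenient to put $y_\ell=(\lambda_j^{-1/2}x_{\ell j})_{j\le\rho}$ and $\tau_\ell=\|x_\ell\|^2/\lambda$. Since $\sum_\ell y_\ell y_\ell^T=I$ and $\lambda\le\tr G\le\Lambda\rho\lambda$,
\begin{equation}\label{basic}
I\preceq M[y]\preceq\Lambda I,\qquad\frac{z_\ell\tau_\ell}{\Lambda\rho}\le\xi_\ell\le\Lambda\tau_\ell,\qquad\lev_\ell\le\frac{z_\ell\|y_\ell\|^2}{\rho}.
\end{equation}

\section{Row norms and leverage scores}
A row is undersampled when it responds to the lowest modes much more than to the others. We show that this is rare by cutting off a low mode far from the row. The cut-off vector can be filtered back almost into the range of $\Psi$ without changing the response, and its norm is small. This needs two local estimates, which are proved in the appendix.

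\begin{lemma}\label{lem:local}
There is $\gamma=\gamma(\eta)\in(0,1)$ for which the following hold.

(i) If $v$ is a combination of eigenvectors with eigenvalues at most $s$, then $\|1_Bv\|^2\lesssim(|B|^{2/3}s)^{1+\gamma}\|v\|^2$ for every set $B$ of nodes.

(ii) If $Q$ is a cube of side $R\ge\lambda^{-1/2}$, then $\sum_{j\le\rho}\|1_Q\psi_j\|^2\lesssim(R^2\lambda)^{3/2}$.
\end{lemma}

For $i\ge0$, \emph{band} $i$ consists of the indices $j\le\rho$ with $2^{-i-1}\lambda<\lambda_j\le2^{-i}\lambda$. Let $y_\ell^i$ be the component of $y_\ell$ in this band, so that $\|y^i_\ell\|^2\le2^{i+1}\tau_\ell$. With a constant $C_1\ge2$ to be chosen, define
\[
\kappa_i(T)=C_1T^2(T^22^{-i})^\gamma,\qquad E_i(T)=\{\ell:\|y_\ell^i\|^2>\kappa_i(T)\tau_\ell\}.
\]
These sets decrease with $T$ and are empty when $T^2\ge2^i$. Also $\kappa_i(T)\ge2^{1-i}$ for $T\ge1$.

\begin{prop}\label{prop:band}
For suitable $C_1,C_2$ and all integers $T\ge C_2(i+1)$,
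\[
\sum_{\ell\in E_i(T)}y_\ell^i(y_\ell^i)^T\preceq e^{-2T}I.
\]
\end{prop}
\begin{proof}
We may assume $T^2<2^i$ and $T\ge64$. Fix a constant $\bar\lambda\ge\max\{1,\|\Delta\|\}$, and let $m=\lceil3(\bar\lambda/\lambda)^{1/2}\rceil$. Let $P(s)$ be the $T$th power of $F_m(s/\bar\lambda)$. By \eqref{fejer} we have $0\le P\le1$ on $[0,\bar\lambda]$, and
\[
sP(s)^2\le\lambda e^{-3T}\ \text{ on }[\lambda,\bar\lambda],\qquad P(s)\ge1-32T2^{-i}\ge\tfrac12\ \text{ on }[0,2^{-i}\lambda].
\]
For $\theta\in\mathbb R^\rho$ supported in band $i$, set $w=\sum_j\theta_j\lambda_j^{-1/2}P(\lambda_j)^{-1}\psi_j$. Then
\[
y_\ell^i\cdot\theta=(DP(\Delta)w)_\ell,\qquad\lambda\|w\|^2\le2^{i+3}\|\theta\|^2.
\]

Partition space into cubes $Q$ of side $mT\asymp T\lambda^{-1/2}$. Write $\ell\in Q$ if the barycentre of the element of row $\ell$ lies in $Q$. Since $\deg P<mT$, we may replace $w$ by $1_{3Q}w$ in such a row. Hence $y_\ell^i=\alpha_\ell+\beta_\ell$, where the vectors $\alpha_\ell,\beta_\ell$ in band $i$ are defined by
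\[
\alpha_\ell\cdot\theta=(D\Pi P(\Delta)1_{3Q}w)_\ell,\qquad\beta_\ell\cdot\theta=(D(I-\Pi)P(\Delta)1_{3Q}w)_\ell.
\]
The Cauchy--Schwarz inequality and the bounds on $P$ give
\begin{equation}\label{ab}
(\alpha_\ell\cdot\theta)^2\le\tau_\ell\lambda\|1_{3Q}w\|^2,\qquad\sum_{\ell\in Q}(\beta_\ell\cdot\theta)^2\le e^{-3T}\lambda\|1_{3Q}w\|^2.
\end{equation}
By Lemma \ref{lem:local}(i), $\lambda\|1_{3Q}w\|^2\lesssim(T^22^{-i})^{1+\gamma}2^i\|\theta\|^2$. We can thus fix $C_1$ so that $\|\alpha_\ell\|^2\le\frac14\kappa_i(T)\tau_\ell$ for all $\ell$. For $\ell\in E_i(T)$ it follows that
\[
\|\beta_\ell\|^2\ge\tfrac14\kappa_i(T)\tau_\ell\ge2^{-i-1}\tau_\ell.
\]
Sum the second bound in \eqref{ab} over the coordinate vectors $\theta$ and use Lemma \ref{lem:local}(ii). This yields
\[
\sum_{\ell\in Q\cap E_i(T)}\tau_\ell\le2^{i+1}\sum_{\ell\in Q}\|\beta_\ell\|^2\lesssim4^iT^3e^{-3T}.
\]
Insert this in \eqref{ab} and sum over $Q$. As the cubes $3Q$ have bounded overlap,
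\[
\sum_{\ell\in E_i(T)}(y_\ell^i\cdot\theta)^2\lesssim4^iT^3e^{-3T}\lambda\|w\|^2\lesssim8^iT^3e^{-3T}\|\theta\|^2.
\]
The claim follows for large $C_2$.
\end{proof}

Fix an integer $T_0\ge C_2$ with $4\Lambda e^{-T_0}\le10^{-5}$, and put $T_i=(i+1)T_0$.

\begin{corollary}\label{cor:E}
For an integer $L\ge1$, let $E=\bigcup_iE_i(T_i+L)$ and $K_i=\min\{2^{i+1},\kappa_i(T_i+L)\}$. Then
\begin{gather}
\sum_i\sqrt{K_i}\,(L+i)\lesssim L^2,\label{sumK}\\
\|y_\ell^i\|^2\le K_i\tau_\ell\quad\text{and}\quad\|y_\ell\|^2\lesssim L^2\tau_\ell\qquad(\ell\notin E),\label{good}\\
\sum_{\ell\in E}\tau_\ell\le\rho e^{-2L},\qquad\sum_{\ell\in E}\|y_\ell\|^2\lesssim\rho L^2e^{-2L}.\label{bad}
\end{gather}
\end{corollary}
\begin{proof}
In \eqref{sumK}, the terms with $2^i\le L^2$ are $O(2^{i/2}L)$ and the others are $O((L+i)^{2+\gamma}2^{-\gamma i/2})$. Both groups sum to $O(L^2)$. In particular $\sum_iK_i\lesssim L^2$, which gives \eqref{good}.

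Taking traces in Proposition \ref{prop:band}, the sum of $\|y_\ell^i\|^2$ over $E_i(T_i+L)$ is at most $\rho e^{-2T_i-2L}$. On this set $\tau_\ell\le2^i\|y_\ell^i\|^2$, and summing over $i$ proves the first part of \eqref{bad}. For the second part, the remaining pairs $(\ell,i)$ with $\ell\in E$ contribute at most $\sum_iK_i\sum_{\ell\in E}\tau_\ell$.
\end{proof}

\begin{theorem}\label{thm:tail}
In the setting of Section 2, for every $\rho\le n$ and $K\ge1$,
\[
\sum_{\ell:\ \lev_\ell>K\xi_\ell}\lev_\ell\le Ce^{-\sqrt K/C},\qquad C=C(\eta,\Lambda).
\]
\end{theorem}
\begin{proof}
By \eqref{basic} and \eqref{good}, $\lev_\ell\le C_3L^2\xi_\ell$ outside $E$. By \eqref{bad}, the leverage probability of $E$ is $O(L^2e^{-2L})$. Take $L=\lfloor\sqrt{K/C_3}\rfloor$; the case $K<C_3$ is trivial.
\end{proof}

\section{Error analysis}
Discarding $E$ and applying the matrix Chernoff inequality would require order $\rho\log^3\rho$ samples. We remove the third logarithm by using Proposition \ref{prop:band} at every level $T$.

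\begin{theorem}\label{thm:upper}
In the setting of Section 2, let $\delta\in(0,1)$ and $L=\lceil\log(c/\delta)\rceil$. There is $C=C(\eta,\Lambda)$ such that, if $c\ge C\rho L^2$, then for each load $b$, with probability at least $1-\delta$,
\[
\tfrac12G\preceq\hat G\preceq2G\qquad\text{and}\qquad\|\hat r-r\|_G\le CL\sqrt{\frac{\rho}{c\delta}}\;\|r\|_G.
\]
In particular, $O\bigl(\rho\,\epsilon^{-2}\delta^{-1}\log^2(2\rho/(\epsilon\delta))\bigr)$ samples give relative energy error $\epsilon\in(0,1)$.
\end{theorem}
\begin{proof}
Let $Y_1,\dots,Y_c$ be independent copies of a positive semidefinite $\rho\times\rho$ matrix $Y$. We use two consequences of \cite[Theorems 3.6 and 1.4]{Tropp}. For $\vartheta,s>0$,
\begin{equation}\label{laplace}
\mathbb P\Bigl(\bigl\|\textstyle\sum_tY_t\bigr\|\ge s\Bigr)\le\rho\exp\bigl(-\vartheta s+c\|\E e^{\vartheta Y}-I\|\bigr).
\end{equation}
If moreover $\|Y\|\le R$, then
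\begin{equation}\label{bern}
\mathbb P\Bigl(\bigl\|\textstyle\sum_tY_t-c\,\E Y\bigr\|\ge s\Bigr)\le2\rho\exp\Bigl(-\dfrac{s^2}{2R(c\|\E Y\|+s)}\Bigr).
\end{equation}

\emph{Step 1: exceptional rows.} Take $E$ from Corollary \ref{cor:E}. A sample falls in $E$ with probability at most $c\Lambda\rho e^{-2L}\le\delta/4$.

\emph{Step 2: heavy components.} Let $h_\ell^i=y_\ell^i$ for $\ell\in E_i(T_i)$, and $h_\ell^i=0$ otherwise. Put $h_\ell=\sum_ih_\ell^i$ and $a_\ell=y_\ell-h_\ell$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Hence $\|M[h]\|\le\Lambda\sum_ie^{-2T_i}\le10^{-4}$.

Fix $i$ and let $Y$ be a summand of $\hat M[h^i]$, replaced by zero if the sampled row lies in $E$. If the row lies in $E_i(T)\setminus E_i(T+1)$, then $T^2<2^i$ and so $\kappa_i(T+1)\lesssim T^2$. By \eqref{basic} and \eqref{good},
\[
\|Y\|\le\frac{\Lambda\rho}c\min\{K_i,\kappa_i(T+1)\}\le\frac T{\vartheta_i},\qquad\text{where }\vartheta_i=\frac c{C_4\rho\sqrt{K_i}}.
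\]
For such a row $e^{\vartheta_iY}-I\preceq\vartheta_i\exp(T)\,Y$. Proposition \ref{prop:band} now gives
\[
c\|\E e^{\vartheta_iY}-I\|\le\vartheta_i\Lambda\sum_{T\ge T_i}\exp(T-2T)\le2\vartheta_i\Lambda e^{-T_i}.
\]
By \eqref{laplace}, $\|\sum_tY_t\|\le2\Lambda e^{-T_i}+(L+i)/\vartheta_i$ except with probability $\rho e^{-L-i}$. These probabilities sum to at most $2\rho\delta/c\le\delta/4$. Outside these events and that of Step 1, \eqref{sumK} yields
\[
\|\hat M[h]\|\le4\Lambda e^{-T_0}+O(\rho L^2/c)\le10^{-4}.
\]

\emph{Step 3: the remaining components.} We have $\|a_\ell\|^2\le\sum_i\kappa_i(T_i)\tau_\ell\lesssim\tau_\ell$. Thus the summands of $\hat M[a]$ have norm $O(\rho/c)$, and $\|M[a]\|\lesssim1$. By \eqref{bern}, $\|\hat M[a]-M[a]\|\le10^{-4}$ except with probability $\delta/4$. Comparing in turn the seminorms defined by $\hat M[y]$, $\hat M[a]$, $M[a]$ and $M[y]$, we get
\[
\bigl|\|\theta\|_{\hat M[y]}-\|\theta\|_{M[y]}\bigr|\le0.03\,\|\theta\|\le0.03\,\|\theta\|_{M[y]}\qquad\text{for all }\theta.
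\]
This proves $\frac12G\preceq\hat G\preceq2G$.

\emph{Step 4: the solution.} Let $\theta_j=\lambda_j^{1/2}r_j$, so that $\|\theta\|\le\|\theta\|_{M[y]}=\|r\|_G$. From $\hat r-r=\hat G^{-1}(G-\hat G)r$ and Step 3,
\[
\|\hat r-r\|_G\le2\|(\hat M[y]-M[y])\theta\|.
\]
Let $y'$ be $y$ with the rows in $E$ set to zero. If no sample falls in $E$, then $\hat M[y]=\hat M[y']$. By \eqref{bad}, $\|M[y]-M[y']\|\lesssim\rho L^2/c^2$. Finally, by \eqref{basic} and \eqref{good},
\[
\E\|(\hat M[y']-M[y'])\theta\|^2\le\frac1c\sum_{\ell\notin E}\frac{z_\ell^2}{\xi_\ell}\|y_\ell\|^2(y_\ell\cdot\theta)^2\lesssim\frac{\rho L^2}c\|r\|_G^2.
\]
Markov's inequality at level $\delta/4$ completes the proof.
\end{proof}

\begin{remark}
The error in \cite{WKP} is measured in the Euclidean norm. We have $G\succeq\lambda_1I$ and $(\psi_1^Tb)^2/(\Lambda\lambda_1)\le\|r\|_G^2\le\|b\|\|r\|$. The relative Euclidean error is therefore at most $\sqrt\Lambda\,\|b\|/|\psi_1^Tb|$ times the relative energy error. This factor does not depend on $\rho$.
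\end{remark}

\section{Lower bounds}
Throughout this section $Z=I$, which is the homogeneous model of \cite{WKP}. We work in lattice units with the Kuhn triangulation of $\mathbb Z^3$. Its elements have the vertices $x$, $x+\e_i$, $x+\e_i+\e_j$ and $x+(1,1,1)$, where $i\ne j$. Each row of $D$ is then a difference along a lattice edge, and each edge occurs six times.

\subsection{The Dirichlet problem}
\begin{theorem}\label{thm:lower}
There are absolute constants $\eta,C>0$ with the following property. For every sufficiently large integer $m$ there are a connected polyhedral domain with an $\eta$-regular mesh, a dimension $\rho$ with $\lambda_\rho<\lambda_{\rho+1}$ and $\log\rho\asymp m$, and a load $b$ with $r\ne0$, such that:

(i) the rows with $\lev_\ell\ge C^{-1}m^2\xi_\ell$ have total leverage probability at least $e^{-Cm}$;

(ii) for every $c\ge C\rho$, with probability at least $9/10$,
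\[
\|\hat r-r\|_G\ge C^{-1}\min\bigl\{1,\ \log\rho\,\sqrt{\rho/c}\bigr\}\,\|r\|_G.
\]
For $c<C\rho$ the same bound holds with probability at least a positive absolute constant.
\end{theorem}

For a small fixed $\delta$ and $1/\rho\le\epsilon\le\epsilon_0$, the worst-case number of samples is thus of exact order $\rho\log^2\rho/\epsilon^2$ along these values of $\rho$.

The idea is to observe a large cube through a channel which passes only the lowest $1/m^2$ of the retained spectral interval. A row at the far end of the channel is undersampled by a factor $m^2$, but its signal is attenuated by $e^{-O(m)}$. We use $e^{O(m)}$ copies, and arrange that one eigenvector places a fixed fraction of its energy on these rows.

\paragraph{The mesh.}
Let $M=3m-2$, and let $N,N_0$ be odd integers to be chosen. A \emph{cell} consists of the following lattice nodes.
\begin{itemize}
\item A \emph{large cube} of $N^3$ nodes in $\{x_1\le-1\}$, one face of which is centred at the \emph{port} $(-1,0,0)$.
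\item A \emph{filter} of $4M+6\le12m$ nodes. This is the path which starts at the origin, takes three steps $\e_1$, repeats $M$ times the block of steps $\e_2,\e_1,\e_2,\e_1$, and takes two more steps $\e_1$.
\item A \emph{junction} one step $\e_1$ further on, followed in the same direction by three more nodes and then by the centre of the near face of a \emph{small cube} of $N_0^3$ nodes.
\end{itemize}
Let $\nu\ge4$ be even and $R=N+N_0+2M+5$. The \emph{ring} is the boundary of a lattice rectangle with sides $R$ and $(\nu/2-1)R$ in the plane $x_1=2M+6$. Place $\nu$ translates of the cell with their junctions on the ring, spaced $R$ steps apart starting from a corner. Let $\Omega$ be the union of the unit cubes having a vertex in a cell or in the ring. Every other node is a vertex of a unit cube that is not used. So the interior nodes are exactly those listed, and $H=\Delta/6$ is the seven-point matrix on them, with entries $6$ and $-1$.

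We now move one boundary vertex in each block. Let $\mathsf a$, $\mathsf b=\mathsf a+\e_1$ and $\mathsf a'=\mathsf b+\e_2$ be the nodes reached by the first three steps of the block. The only interior nodes that share an element with $\mathsf v=\mathsf a+\e_2$ are $\mathsf a$ and $\mathsf a'$. Move $\mathsf v$ to
\[
t\mathsf v+(1-t)(\mathsf a+\mathsf a')/2,\qquad\tfrac12\le t\le1.
\]
The new position is interior to the convex star of $\mathsf v$, and no element contains two moved vertices. The mesh therefore stays conforming and $\eta$-regular for an absolute $\eta$.

Two elements contain all of $\mathsf a,\mathsf v,\mathsf a'$. On each, the old shape functions $\chi$ satisfy
\[
\nabla\chi_{\mathsf a}\cdot\nabla\chi_{\mathsf a'}=0,\qquad\nabla\chi_{\mathsf a}\cdot\nabla\chi_{\mathsf v}=\nabla\chi_{\mathsf a'}\cdot\nabla\chi_{\mathsf v}=-1,\qquad|\nabla\chi_{\mathsf v}|^2=2.
\]
The move subtracts $\frac{1-t}{2t}\chi_{\mathsf v}$ from $\chi_{\mathsf a}$ and $\chi_{\mathsf a'}$. Hence $H_{\mathsf a\mathsf a'}=(t^{-2}-1)/6$, and the only other entries that change are the diagonal ones at $\mathsf a$ and $\mathsf a'$. For any $\zeta\in[0,1]$ we can choose $t$, continuously in $\zeta$, so that
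\[
H_{\mathsf a\mathsf a'}=1/(6-\zeta).
\]
We then say that the block is \emph{tuned to} $\zeta$.

\paragraph{The parameters.}
Call a node \emph{thin} if it is a port or lies outside the large and small cubes. A thin node shares an element with a boundary node. So there is an absolute $g\in(0,1]$ with
\begin{equation}\label{thin}
v^THv\ge g\sum_{x\text{ thin}}v_x^2.
\end{equation}
Fix $N_0$ so that the lowest eigenvalue $\mu_+$ of the seven-point matrix on a small cube is at most $g/24$. Let $H_0$ be $H$ with the large cubes deleted. By \eqref{thin}, the Poincar\'e inequality along lattice lines, and interlacing, $\lambda_{\min}(H_0)\in[\mu_-,\mu_+]$ for an absolute $\mu_->0$, whatever the tuning.

For $\mu\in[\mu_-,\mu_+]$, tune the blocks of every filter, in the same order, to the roots $\zeta_1,\dots,\zeta_M$ of
\[
P(s)=F_m(s/\mu)^2(1-s/\mu)^m.
\]
The map $\mu\mapsto\lambda_{\min}(H_0)$ is continuous and takes $[\mu_-,\mu_+]$ into itself. We choose a fixed point, so that $\lambda_{\min}(H_0)=\mu$.

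Choose $N\asymp m$ so that the seven-point matrix $H_B$ of a large cube has lowest eigenvalue $\mu_B\le\mu_-/(4m^2)$. Let $s_j=\lambda_j/6$ be the eigenvalues of $H$, and let $\rho$ be the number of them in $(0,\mu]$. Then $\lambda_\rho<\lambda_{\rho+1}$, and the same Poincar\'e inequality gives $s_1\gtrsim m^{-2}$.

Let $H_F\succeq gI$ be the principal submatrix of $H$ on one filter. Let $\phi(s)$ be the entry of $(H_F-s)^{-1}$ linking its first and last nodes.

\begin{lemma}\label{lem:filter}
For an absolute $C_0>0$ we have $|\phi(0)|\ge e^{-C_0m}$. For $0\le s\le\mu$,
\[
P(s)\le\phi(s)/\phi(0)\le F_m(s/\mu)^2(1-s/\mu).
\]
\end{lemma}
\begin{proof}
Eliminating the nodes $\mathsf b$ leaves a tridiagonal matrix with determinant $\det(H_F-s)/(6-s)^M$. Its off-diagonal entries are $-1$, except for one entry $(6-\zeta_i)^{-1}-(6-s)^{-1}$ in block $i$. By Cramer's rule,
\[
\phi(s)=\frac1{\det(H_F-s)}\prod_{i=1}^M\frac{s-\zeta_i}{6-\zeta_i},\qquad\frac{\phi(s)}{\phi(0)}=\frac{P(s)}{\det(I-sH_F^{-1})}.
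\]
The first claim follows from $\prod_i\zeta_i=\mu^M(m^24^{1-m})^2$ and $\|H_F\|\lesssim1$. The second follows from Bernoulli's inequality, which gives
\[
1\ge\det(I-sH_F^{-1})\ge(1-s/g)^{12m}\ge(1-s/\mu)^{12m\mu/g}\ge(1-s/\mu)^{m/2}.\qedhere
\]
\end{proof}

None of the constants depends on $\nu$. We take $\nu=2\lceil e^{(2C_0+5)m}\rceil$, so that $1/\nu\le\phi(0)^2m^{-5}$. Let $O$ be the set of ports and $J$ the set of junctions. The next lemma, proved in the appendix, shows that the spectrum seen at a port is comparable to that of an isolated cube.

\begin{lemma}\label{lem:port}
(i) For $0<t\le1$, $\sum_{s_j\le t}\|1_O\psi_j\|^2\lesssim\nu t^{5/2}$.

(ii) For $j\le\nu$, $s_j\le\mu_B$ and $\|1_O\psi_j\|^2\gtrsim m^{-5}$.

(iii) $\rho\asymp\nu m^3$ and $\tr G\asymp\rho$.
\end{lemma}

Every junction has a lattice neighbour on the boundary. Hence some row of $D$ equals, up to sign, evaluation at that junction. Select one such \emph{junction row} in each cell.

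\begin{prop}\label{prop:junction}
Every junction row has $\lev_\ell\gtrsim m^2\xi_\ell$ and $\|y_\ell\|^2\gtrsim\phi(0)^2m^{-3}$. Moreover $s_\rho=\mu$, and $\psi_\rho$ can be chosen with $\|1_J\psi_\rho\|^2\gtrsim1$.
\end{prop}
\begin{proof}
Let $U$ be the set of nodes outside the large cubes and the filters, and $H_U$ the corresponding principal submatrix. Let $\omega(s)$ be the last diagonal entry of $(H_F-s)^{-1}$; it is positive and increasing on $[0,\mu]$. Eliminating the filters from $H_0-s$ gives
\[
S(s)=H_U-s-\omega(s)1_J.
\]
The matrix $S(\mu)$ is positive semidefinite and singular. It is irreducible with non-positive off-diagonal entries, so its kernel is spanned by a positive vector. Also $(\mu-s)I\preceq S(s)\preceq12I$ for $0\le s\le\mu$.

If $H\psi=s\psi$ with $s\le\mu$, the same elimination gives
\begin{equation}\label{transfer}
S(s)\,\psi|_U=\phi(s)\,q,
\end{equation}
where $q$ is supported on $J$ and its value at a junction is the value of $\psi$ at the port of that cell. For $s<\mu$ we use $q^TS(s)^{-1}q\ge\|q\|^2/12$ and $\|S(s)^{-1}\|\le1/(\mu-s)$ to obtain
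\[
\frac{|\phi(s)|}{12}\|1_O\psi\|\le\|1_J\psi\|\le\frac{|\phi(s)|}{\mu-s}\|1_O\psi\|.
\]
For $s=\mu$ the right side of \eqref{transfer} vanishes. The restriction of this eigenspace to $J$ thus has rank at most one, and $\sum_{s_j=\mu}\|1_J\psi_j\|^2\le1$.

Shifting the ring by $R$ steps and each cell to the next is a permutation that preserves $H$. Therefore all junction rows have the same $\|x_\ell\|$ and the same $\|y_\ell\|$. By Lemmas \ref{lem:filter} and \ref{lem:port}(i), summing over dyadic ranges of $m^2s_j$ with \eqref{fejer},
\[
\|x_\ell\|^2=\frac1\nu\sum_{j\le\rho}\|1_J\psi_j\|^2\lesssim\frac1\nu+\frac{\phi(0)^2}\nu\sum_{s_j<\mu}F_m(s_j/\mu)^4\|1_O\psi_j\|^2\lesssim\phi(0)^2m^{-5}.
\]
On $[0,\mu_B]$ we have $P\ge1/8$ by \eqref{fejer}. Hence Lemma \ref{lem:port}(ii) gives
\[
\|y_\ell\|^2\ge\frac1{6\mu_B\nu}\sum_{j\le\nu}\|1_J\psi_j\|^2\gtrsim\phi(0)^2m^{-3}.
\]
Since $\lev_\ell=\|y_\ell\|^2/\rho$ and $\tr G\asymp\rho$, the first assertion follows.

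Let $\psi^*$ be a unit eigenvector of $H_0$ with eigenvalue $\mu$. Its value at the first node of a filter is $\phi(\mu)=0$ times its value at the junction. Extended by zero, it is therefore an eigenvector of $H$, and we take $\psi_\rho=\psi^*$. By \eqref{thin}, at least half of its squared norm lies in the small cubes. On $U$ it has one sign and solves $S(\mu)\psi^*=0$, so its values at neighbouring nodes differ by a factor of at most six. As $N_0$ is an absolute constant, $\|1_J\psi^*\|^2\gtrsim1$.
\end{proof}

The range of $\Psi$, and hence the law of $\Psi\hat r$, does not depend on this choice of $\psi_\rho$. It remains to turn the undersampling into an error, which is done by a moment computation in the appendix.

\begin{lemma}\label{lem:moment}
Let $Z=I$ and $b=\psi_\rho$. Suppose that $\lev_\ell\lesssim K\xi_\ell$ for all $\ell$ and that $\sum_\ell y_{\ell\rho}^2\,\lev_\ell/\xi_\ell\gtrsim K$, where $K$ is sufficiently large. Then $\|\hat r-r\|_G\gtrsim\min\{1,\sqrt{K\rho/c}\}\,\|r\|_G$ with probability at least $9/10$ if $c\ge C\rho$, and with probability $\gtrsim1$ for every $c$.
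\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Lemma \ref{lem:port}(iii) gives $\log\rho\asymp m$. By Proposition \ref{prop:junction}, the junction rows have total leverage probability $\gtrsim\phi(0)^2m^{-6}$, which proves (i). All rows satisfy $\lev_\ell/\xi_\ell\le\lambda_\rho/\lambda_1\lesssim m^2$. The sum of $y_{\ell\rho}^2$ over the junction rows is $\|1_J\psi_\rho\|^2/(6\mu)\gtrsim1$. So Lemma \ref{lem:moment} applies with $K=m^2$ and proves (ii).
\end{proof}

\begin{remark}
The Laplacian used in \cite{LWKP} is weighted by the element volumes. All proofs so far remain valid if the rows of $D$ are multiplied by the square roots of these volumes. The only changes are that $H=\Delta$ and that the tuned entry is $(t^{-1}-t)/6$. The example then has $p\equiv1$.
\end{remark}

\subsection{The Neumann problem}
In the Neumann experiments of \cite{WKP} the value at one node is fixed, and the reported errors are larger than in the Dirichlet case. Inequality \eqref{sob} then fails to hold uniformly, and so does Theorem \ref{thm:upper}.

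\begin{prop}\label{prop:neumann}
Take the Kuhn mesh of $[0,N]^3$ with all nodes free except one, and let $Z=I$, $2\le\rho\le n$ and $b=\psi_1$. If $c\le\rho^{2/3}n^{1/3}/C$, then with probability at least $1/C$ the relative error of $\hat r$ is at least $1/C$, in both the energy and the Euclidean norm.
\end{prop}

\section{Conclusions}
For three-dimensional Dirichlet problems with quasi-uniform meshes and bounded contrast, the row-norm sketch of \cite{WKP} needs a nearly linear number of samples on every domain. For a small fixed failure probability and $1/\rho\le\epsilon\le\epsilon_0$, its worst-case cost in the energy norm is of order $\rho\log^2\rho/\epsilon^2$, and this order is attained for infinitely many $\rho$. The extremal domains have features at the scale of the mesh, so a smaller budget may suffice on a fixed smooth domain. With a single pinned node the cost can grow with the mesh at fixed $\rho$. Our proofs rely on \eqref{sob}, and we have not determined the sharp order in the plane.

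\section*{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:local}]
(i) Let $2<q\le3$ and $\Phi(t)=|t|^{q-2}t$. On one element, let $V$ be the largest modulus of the four nodal values $v_x$, and let $\omega\asymp|\nabla v_h|$ be their oscillation. For $t\in[0,1]$ we have $t(1-t^{q-2})\le(q-2)(1-t)$. Taking $t=|v_x|/V$ gives
\[
|\Phi(v_x)-V^{q-2}v_x|\le(q-2)V^{q-2}\omega.
\]
If $q-2$ is small in terms of $\eta$, it follows that
\[
\nabla v_h\cdot\nabla\Phi(v)_h\ge\tfrac12V^{q-2}|\nabla v_h|^2\gtrsim|\nabla(|v|^{q/2})_h|^2.
\]
Normalise $\|v\|=1$, sum over the elements, and apply \eqref{sob} to $|v|^{q/2}$:
\[
\|v\|_{3q}^q\lesssim\Phi(v)^T\Delta v\le s\|v\|_{2q-2}^{q-1}\lesssim s^{1+3(q-2)/4}.
\]
The last step interpolates between $\|v\|_2=1$ and $\|v\|_6\lesssim s^{1/2}$. By H\"older's inequality,
\[
\|1_Bv\|^2\le|B|^{1-2/(3q)}\|v\|_{3q}^2\lesssim(|B|^{2/3}s)^{3/2-1/q}.
\]
Take $\gamma=1/2-1/q$.

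(ii) By covering, it suffices to treat $R=\lambda^{-1/2}\gtrsim1$. Let $Q$ maximise $\Theta=\sum_{j\le\rho}\|1_Q\psi_j\|^2$ among cubes of this side. Let $\chi$, with values in $[0,1]$, equal one on $Q$, vanish outside $3Q$, and have Lipschitz constant $\sqrt\lambda$. The standard localisation identity
\[
\|D(\chi v)\|^2=(\chi^2v)^T\Delta v-\tfrac12\sum_{x,x'}\Delta_{xx'}(\chi_x-\chi_{x'})^2v_xv_{x'}
\]
and the maximality of $Q$ give $\sum_{j\le\rho}\|D(\chi\psi_j)\|^2\le C\lambda\Theta$.

Let $\Pi'$ project onto the eigenvectors, with eigenvalue at most $2C\lambda$, of the principal submatrix of $\Delta$ on $3Q$. Interpolants of vectors supported in $3Q$ lie in $H_0^1$ of a cube of side $3R+2$. Min--max comparison with the Laplacian on that cube gives $\operatorname{rank}\Pi'\lesssim1$. The claim follows from
\[
\Theta\le\sum_{j\le\rho}\|\Pi'\chi\psi_j\|^2+\frac1{2C\lambda}\sum_{j\le\rho}\|D(\chi\psi_j)\|^2\le\operatorname{rank}\Pi'+\frac\Theta2.\qedhere
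\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:port}]
The unit eigenvectors of $H_B$ are products of sines indexed by $\kappa\in\{1,\dots,N\}^3$, with eigenvalues $\asymp|\kappa|^2/N^2$. Their squared values at the port $o$ are $O(\kappa_1^2N^{-5})$. For the lowest one this squared value is $w_B\asymp N^{-5}$. So the spectral measure of $H_B$ at $o$ gives mass $O(s^{5/2})$ to $[0,s]$.

(i) Let $\beta(t)=(H_B+t)^{-1}_{oo}$. For $0<t\le1$ the preceding bound gives $\beta\asymp1$, $|\beta'|\lesssim1$ and $|\beta''|\lesssim t^{-1/2}$. Let $\mathcal R(t)$ be the $O\times O$ block of $(H+t)^{-1}$. Let $\Sigma(t)$ be the block of $(H_0+t)^{-1}$ on the first nodes of the filters. Block elimination yields
\[
\mathcal R^{-1}=\beta^{-1}I-\Sigma=:\mathcal N.
\]
We have $\|\mathcal R\|\le1/g$ by \eqref{thin}, and $\Sigma',\Sigma''$ are bounded since $H_0\succeq\mu_-I$. Hence
\[
\|\mathcal R''\|=\|2\mathcal R\mathcal N'\mathcal R\mathcal N'\mathcal R-\mathcal R\mathcal N''\mathcal R\|\lesssim t^{-1/2}.
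\]
The claim follows because $\tr\mathcal R''(t)=2\sum_j(s_j+t)^{-3}\|1_O\psi_j\|^2$.

(ii) Interlacing gives $s_\nu\le\mu_B$. Let $H\psi=s\psi$ with $s\le\mu_B$. On a large cube $B$, the vector $(H_B-s)\psi|_B$ is a multiple of the coordinate vector $\delta_o$. If $s<\mu_B$, then $\beta(-s)\ge w_B/(\mu_B-s)$ and so
\[
\|(H_B-s)^{-1}\delta_o\|^2\le\frac{\beta(-s)}{\mu_B-s}\le\frac{\beta(-s)^2}{w_B}.
\]
This means $\|1_B\psi\|^2\le\psi(o)^2/w_B$. If $s=\mu_B$, then $\psi|_B$ is a multiple of the lowest eigenvector and equality holds. Outside the large cubes, $\psi$ has norm at most $\|1_O\psi\|/(\mu-s)\lesssim\|1_O\psi\|$. Altogether $\|\psi\|^2\lesssim m^5\|1_O\psi\|^2$.

(iii) The matrix $H$ differs by rank at most $2\nu$ from the direct sum of $H_0$ and $\nu$ copies of $H_B$. For $s<\mu$ it therefore has at most $\nu(CN^3s^{3/2}+2)$ eigenvalues in $(0,s]$. Interlacing gives $\rho\gtrsim\nu N^3$, and $\rho\le n\lesssim\nu N^3$. For large $m$, at least half of the retained eigenvalues thus exceed an absolute constant.
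\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
Let $e$ be the last coordinate vector and $\hat M=\hat M[y]$. The relative energy error is $\|\hat M^{-1}e-e\|$. The matrix $\hat M-I$ is the average of $c$ independent copies of the centred matrix $W=y_\ell y_\ell^T/\xi_\ell-I$. We have $y_{\ell\rho}^2\le\tau_\ell\le\rho\xi_\ell$, and so by the hypotheses
\[
\|W\|\lesssim K\rho,\qquad\|We\|^2\lesssim K\rho^2,\qquad\E\|We\|^2\asymp K\rho,\qquad\E(We)(We)^T\preceq\rho I.
\]
Put $w=(\hat M-I)e$ and $\sigma^2=\E\|w\|^2\asymp K\rho/c$. Expanding the independent sums gives $\E(e^Tw)^2\le\rho/c$ and
\begin{align*}
\operatorname{Var}\|w\|^2&\le2\|\E ww^T\|_F^2+c^{-3}\E\|We\|^4\lesssim\sigma^4(1/K+\rho/c),\\
\E\,w^T\hat Mw&=\sigma^2+c^{-2}\E\,e^TW^3e\lesssim\sigma^2(1+\sigma^2).
\end{align*}
If $K$ and $c/\rho$ are large, then with probability at least $9/10$,
\[
\|w\|^2\ge\sigma^2/2,\qquad w^T\hat Mw\lesssim\sigma^2(1+\sigma^2),\qquad|e^Tw|\le6\sqrt{\rho/c}.
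\]
Suppose that these hold and that $\hat M$ is invertible. Then $w^T\hat M^{-1}w\ge\|w\|^4/w^T\hat Mw$ by Cauchy--Schwarz. If $\sigma\le1$, we conclude that
\[
\|\hat M^{-1}e-e\|=\|\hat M^{-1}w\|\ge\|w\|^3/w^T\hat Mw\gtrsim\sigma.
\]
If $\sigma\ge1$ and $c\ge C\rho$ with $C$ large, we have instead
\begin{equation}\label{compl}
\|\hat M^{-1}e-e\|\ge e^T\hat M^{-1}e-1=w^T\hat M^{-1}w-e^Tw\gtrsim1.
\end{equation}

For $c<\rho$ the sketch is singular. For $\rho\le c<C\rho$, average $j=\lceil C\rho/c\rceil$ independent sketches. The average is a sketch with $jc\in[C\rho,2C\rho]$ samples, for which $\sigma\ge1$ when $K$ is large. With probability at least $9/10$ it is singular or satisfies \eqref{compl}. By convexity of $\hat M\mapsto e^T\hat M^{-1}e$, one of the $j$ sketches then does so too. Each does so with probability at least $9/(10j)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:neumann}]
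Before pinning, $D^TD$ is the Laplacian $\Delta'$ of a three-dimensional grid with edge weights in $[1,6]$. We use three standard facts about such grids: the $j$th eigenvalue is $\asymp((j-1)/n)^{2/3}$; Nash's bound $(e^{-t\Delta'})_{xx}\lesssim t^{-3/2}+1/n$ holds; and effective resistances are bounded, so that $|v_x-v_{x'}|\lesssim\|Dv\|$.

Interlacing gives $\lambda_\rho\lesssim(\rho/n)^{2/3}$ and $\tr G\gtrsim\rho(\rho/n)^{2/3}$. Pinning decreases the heat kernel, and $t=(n/\rho)^{2/3}$ yields $\sum_{j\le\rho}\psi_j(x)^2\lesssim\rho/n$. The set $E$ of at most 36 rows on edges at the pinned node therefore has sampling probability $O(\rho^{-2/3}n^{-1/3})$.

The resistance bound gives $\lambda_1\gtrsim1/n$. We may take $\psi_1\ge0$, and the case $\rho=2$ above gives $\psi_1\lesssim n^{-1/2}$. Hence $\mathbf1^T\psi_1\gtrsim\sqrt n$. Since $D\mathbf1$ is supported on $E$,
\[
\lambda_1\mathbf1^T\psi_1=(D\mathbf1)^TD\psi_1\le6\|1_ED\psi_1\|.
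\]
So $\|1_ED\psi_1\|^2\ge\alpha\lambda_1$ for an absolute $\alpha>0$.

By Markov's inequality, the rows outside $E$ contribute at most $(1-\alpha/2)\lambda_1$ to $\hat G_{11}$ with probability at least $\alpha/2$. For large $C$, a sample falls in $E$ with probability at most $\alpha/4$. Thus, with probability at least $\alpha/4$, either $\hat G$ is singular or $\hat r_1\ge1/\hat G_{11}\ge(1+\alpha/2)r_1$. Both claims follow because $G$ is diagonal and $r_1$ is the only non-zero entry of $r$.
\end{proof}

\end{document}
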